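# A Dimension Threshold for the Benson–Sayin Lower Bound under Random Radial Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concave minimization algorithm of Benson and Sayin bounds the objective on a simplex by minimizing its affine interpolant over the whole feasible region. We determine when this bound tightens under radial subdivision at uniformly random points. Around a typical interior feasible point, the simplices shrink exponentially in every dimension. In dimensions one and two, for every concave objective, the bound converges to a value no smaller than the optimal value. In every higher dimension, for every strongly concave objective, it tends to $-\infty$ exponentially fast. We also treat a family of random polytopes whose extreme points are processed in random order, with a strongly concave objective and a unique limiting minimizer that is not an initial vertex. The expected fraction of extreme points escaping fathoming tends to zero exactly when the dimension is at most three.

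**Key words.** Concave minimization, branch and bound, radial subdivision, Lyapunov exponents.

## 1. Introduction

This article examines a lower bound used for the problem (P) given by

$$\min f(x),\quad\text{subject to } x\in X,$$

where $X$ is a polytope contained in an $n$-simplex $S^0\subset R^n$, and $f$ is continuous and concave on $S^0$. Let $m$ be the optimal value. For an $n$-simplex $S\subseteq S^0$, let $f_S$ be the affine function that agrees with $f$ at the vertices of $S$.

The classical simplicial bound of Horst [9] is the minimum of $f_S$ over $S\cap X$. Benson and Sayin [4], building on Benson [3], use instead

$$q(S)=\min\{f_S(x)\mid x\in X\}.$$

In barycentric coordinates $\lambda$, this amounts to omitting the constraints $\lambda\ge0$. Every bounding problem then returns an extreme point of $X$, at which a radial subdivision can be performed. However, $q(S)$ depends on the values of $f_S$ far from $S$. The convergence proof in [4] rests on neighbor generation, so it does not address whether $q(S)$ becomes a good bound as $S$ shrinks.

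We answer this question for subdivision at uniformly random points. Call $f$ *strongly concave* if $f(x)+\mu|x|^2$ is concave for some $\mu>0$. For the simplices containing a typical interior point of $X$, we prove the following.

(i) They shrink exponentially in every dimension, so the classical bound converges.

(ii) If $n\le2$, then $q$ converges to a value of at least $m$, for every concave $f$.

(iii) If $n\ge3$, then $q$ tends to $-\infty$ exponentially fast, for every strongly concave $f$.

When the subdivision points are random extreme points on a curved surface of the kind described in Section 4, the threshold moves up by one dimension. It then decides whether the fathoming test of [4] saves almost all of the linear programs.

Kuno and Nagai [12] noted that omitting the simplex constraints weakens the bound, and they tightened it by Lagrangian relaxation. The work closest to ours in method concerns the flattening of randomly subdivided triangles and polygons. See Bárány, Beardon and Carne [2], Diaconis and Miclo [6], Volkov [15], and Nguyen and Volkov [13]. Our use of random matrix products comes from that literature. The partition that we study is the simplex tree of Devroye [5]. Degenerating branches of longest-edge bisection were recently found in [1, 11].

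Flattening alone does not settle our question, since interpolation can converge on flattening triangles [10]. What matters is whether the width of a simplex is large or small compared with the *square* of its diameter. We know of no earlier result deciding this for random radial subdivision.

Section 2 compares the two decay rates. Section 3 proves (i)–(iii), and Section 4 treats subdivision at extreme points.

## 2. Theoretical Prerequisites

Let $d=n+1$ and $H_r=1+\frac12+\dots+\frac1r$. Choose $i$ uniformly from $\{1,\dots,d\}$. Given $i$, choose a probability row vector $p\in R^d$ with density $d!\,p_i$. Let $A$ be the identity matrix with its $i$th row $e_i$ replaced by $p$. We write $\mathbf E_i$ for expectation given $i$.

For $j\ne i$, put $s_j=p_j/p_i$. Then $s_j=W_j/G$, where the $W_j$ are standard exponential variables, $G$ has density $ge^{-g}$, and all are independent. We use the following standard facts.

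- For distinct $j,l\neq i$, we have $\mathbf E_ip_j=1/(d+1)$ and $\mathbf P(p_j>t,\ p_l>t')=(1-t-t')_+^d$.
- Each $s_j$ has density $2(1+s)^{-3}$.
- If $I$ is a set of $r$ indices other than $i$, then $\mathbf E_i\log(1+\sum_I s_j)=H_{r+1}-1$. In particular, $\mathbf E\log p_i=1-H_d$.

The matrix $A$ acts on rows $\xi$ with sum zero, normed by $\|\xi\|=\frac12\sum|\xi_j|$. It also acts on columns $x$ modulo constants, normed by $\operatorname{osc}x=\max x_j-\min x_j$. These norms are dual, so they give the same operator norm. We have

$$\xi A=\xi+\xi_i(p-e_i),\qquad \xi A^{-1}=\xi+\frac{\xi_i}{p_i}(e_i-p),$$

as well as $\|A\|\le1$, $\|A^{-1}\|\le1/p_i$ and $\det A=p_i$.

Let $M_k=A_k\cdots A_1$ be a product of independent copies of $A$. By the Furstenberg–Kesten theorem [8], the limits

$$\alpha=-\lim\tfrac1k\log\|M_k\|,\qquad\beta=\lim\tfrac1k\log\|M_k^{-1}\|$$

exist almost surely and equal the limits of the expectations. With positive probability $M_d$ is a positive matrix, and then $\|M_d\|<1$. By subadditivity, $\alpha>0$.

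Applying the factors one at a time to a unit vector gives

$$\alpha\le\sup_\xi\mathbf E(-\log\|\xi A\|),\qquad \beta\ge\inf_\xi\mathbf E\log\|\xi A^{-1}\|,\qquad\beta\ge\inf_x\mathbf E\log\operatorname{osc}(A^{-1}x),\tag{1}$$

where $\xi$ and $x$ range over unit vectors. The average of $\log\|\xi M\|$ over the unit sphere is at least $\log\|M\|$ minus a constant. Applying the factors two at a time therefore gives

$$2\beta\le\sup_\xi\mathbf E\log\|\xi M_2^{-1}\|.\tag{2}$$

These expectations are continuous in the unit vector, by dominated convergence. We estimate them by means of two identities.

**THEOREM 1.** *Fix $i$.*

(i) *Given $\tau_j\ge0$ for $j\ne i$, let $C=\sum_{j\ne i}\min(p_j,\tau_j)$ and $K=1+\#\{j\ne i\mid p_j>\tau_j\}$. Then*
$$\mathbf E_i\log(1-C)=\mathbf E_iH_K-H_d.$$

(ii) *Let $I$ be a set of $b\ge1$ indices other than $i$, let $0<t\le1$, and put $u_r=H_{\max(d,r+b)}-H_r$. Then*
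$$\varphi_b(t):=\mathbf E_i\log\max\Big(\frac t{p_i},\,1+t\sum_{j\in I}s_j\Big)=\sum_{r\ge1}r\,t^2(1-t)^{r-1}u_r.$$

*Proof.* (i) Visit the indices $j\ne i$ in turn. Subtract $\min(p_j,\tau_j)$ from $p_j$, and delete this coordinate if nothing is left. Let $r$ be the number of remaining coordinates and $Z$ their sum.

Given the amounts subtracted so far, the remaining vector still has density proportional to its $i$th coordinate. Hence the next coordinate exceeds $yZ$ with probability $(1-y)^r$. With $\tau=\min(1,\tau_j/Z)$, the expected change in $\log Z$ is
$$-\int_0^\tau(1-y)^{r-1}dy=-\frac{1-(1-\tau)^r}{r}.$$
This is also the expected change in $H_r$. Thus $\log Z-H_r$ has constant expectation. It starts at $-H_d$ and ends at $\log(1-C)-H_K$.

(ii) Order the $s_j$ with those in $I$ first. Their partial sums are the first $d-1$ points of a Poisson process of random rate $G$. For $y>1$, let $l$ count the points in $[0,(y-1)/t]$, and let $r-1$ count those in $((y-1)/t,\ y/t-1]$. The maximum exceeds $y$ exactly when $l<b$ or $l+r<d$, that is, when $l+r+1\le\max(d,r+b)$.

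Averaging over $G$, a given pair $(l,r)$ has probability
$$\frac{(l+r)!}{l!\,(r-1)!}\,t^2(1-t)^{r-1}\frac{(y-1)^l}{y^{l+r+1}}.$$
Its integral against $dy/y$ over $(1,\infty)$ is $r\,t^2(1-t)^{r-1}/(l+r+1)$. Summing over the admissible pairs completes the proof.

The first identity limits the rate at which diameters decay.

**THEOREM 2.** *For $d\ge4$,*
$$d\alpha\le B_d:=H_d-\frac32+\frac1d+\frac1{d-1}.$$
*Moreover, $d\alpha\le1.19$ for $d=5$, and $d\alpha\le1.012$ for $d=4$.*

*Proof.* By (1), it suffices to bound $\Lambda=\sum_i\ell_i$, where $\ell_i=-\mathbf E_i\log\|\xi A\|$ and $\|\xi\|=1$. By continuity, we may assume that $\xi$ has $a$ positive entries and $b=d-a$ negative entries $-\nu_j$.

If $\xi_i=t>0$, then
$$\|\xi A\|=\sum_j(\nu_j-tp_j)_+=1-tC,\qquad C=\sum_j\min(p_j,\nu_j/t),$$
with sums over the negative entries. Comparing power series gives
$$-\log(1-tC)\le t(1-t)C-t^2\log(1-C).$$
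Let $J$ count the negative entries with $tp_j>\nu_j$. Theorem 1(i), with $\tau_j=0$ at the other positive entries, yields
$$\ell_i\le t(1-t)\frac b{d+1}+t^2\,(H_d-\mathbf E_iH_{a+J}).\tag{3}$$
The symmetric inequality holds at negative entries. Since $b/(d+1)\le H_d-H_a$, the positive entries contribute at most $H_d-H_a$ to $\Lambda$. Likewise the negative entries contribute at most $H_d-H_b$. From now on assume $a\le b$.

If $a\ge2$, then $\Lambda\le2H_d-H_2-H_{d-2}=B_d$. If $a=1$, integrating the density over the box $\prod[0,\nu_j]$ gives
$$\mathbf P(J=0)=\frac{d!}2\prod\nu_j\le\frac{d!}{2(d-1)^{d-1}}.$$
Therefore
$$\Lambda\le H_d-\frac32+\frac{d!}{4(d-1)^{d-1}}+\frac1d.\tag{4}$$
This is at most $B_d$, because $d!\le4(d-1)^{d-2}$. For $d=5$ it is less than $1.11$. Three cases remain.

*Case 1.* $d=5$ and $a=2$. Let $t\ge\frac12$ be the larger positive entry. Some $\nu_j$ is at most $\frac13$, so at the entry $t$ we have $t^2\,\mathbf P(J\ge1)\ge(t-\frac13)^5$. By (3),
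$$\Lambda\le\frac9{20}+\frac{47}{60}-\Big[\frac{17}{30}t(1-t)+\frac13\Big(t-\frac13\Big)^5\Big].$$
The bracket is at least $32/729$. For $t\le0.6$ its first term suffices. For $t\ge0.6$, use the tangent inequality $(t-\frac13)^5\ge\frac{32}{243}-\frac{80}{81}(1-t)$. Hence $\Lambda<1.19$.

*Case 2.* $d=4$ and $a=1$. Here $J\le2$, so $H_{1+J}=1+\frac J2-\frac16\binom J2$. Also $\mathbf E_iJ=\sum(1-\nu_j)^4$ and $\mathbf E_i\binom J2=\sum\nu_j^4$. By (3),
$$\Lambda\le\frac{13}{12}+\frac15+\sum_{j}\psi(\nu_j),\qquad\psi(t)=\frac{t^2}{20}+\frac{t^4}6-\frac{(1-t)^4}2.$$
The function $\psi''$ is increasing on $[0,1]$ and negative at $\frac13$. The tangent to $\psi$ at $\frac13$ exceeds $0.34$ at $t=1$, while $\psi(1)=\frac{13}{60}$. So this tangent lies above $\psi$ on $[0,1]$, and
$$\Lambda\le\tfrac{77}{60}+3\psi(\tfrac13)<1.01.$$

*Case 3.* $d=4$ and $a=2$. Write the positive entries as $\frac12\pm s$ and the $\nu_j$ as $\frac12\pm t$, with $s,t\ge0$. Put $z=s+t$. At the entry $\frac12+s$ we have $\mathbf P(J\ge1)\ge z^4/(\frac12+s)^4$, and similarly on the negative side. By (3) and the convexity of $x^{-2}$,
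$$\Lambda\le\frac{59}{60}+\frac{11}{30}(s^2+t^2)-\frac{z^4}3\Big[\big(\tfrac12+s\big)^{-2}+\big(\tfrac12+t\big)^{-2}\Big]\le\frac{59}{60}+z^2\Big[\frac{11}{30}-\frac{8z^2}{3(1+z)^2}\Big].$$
For $z\le0.5$ the last term is at most $\frac{11}{30}z^2-\frac{32}{27}z^4<0.0284$. For $0.5\le z\le0.6$ it is at most $0.36(\frac{11}{30}-\frac8{27})<0.026$. For $z\ge0.6$ it is negative. Hence $\Lambda<1.012$, and the proof is complete.

We next show that widths decay quickly. Put
$$\pi_r=\prod_{l=1}^r\Big(1-\frac l{d-1}\Big),\qquad\sigma_d=\sum_{r=1}^{d-2}\pi_r\,\frac{r-1+1/d}{r(r+1)}.$$

**THEOREM 3.** *For $d\ge4$,*

(i) $d\beta\ge H_d-\frac12+\frac{d-2}8$;

(ii) $d\beta\ge\min\big\{2(H_d-1)-\sigma_d,\ \ 2(d-2)\big(\frac1d+\frac1{d-1}\big)\big\}$.

*Proof.* (i) We use the last inequality in (1). Let $x\in[0,1]^d$ with $x_1=0$ and $x_d=1$. The matrix $A^{-1}$ replaces $x_i$ by $Y=x_i+\sum_{j\ne i}s_j(x_i-x_j)$.

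The indices $i=1$ and $i=d$ together contribute at least
$$\mathbf E_1\log\Big(1+\sum s_jx_j\Big)+\mathbf E_d\log\Big(1+\sum s_j(1-x_j)\Big).$$
This is concave in $x$, so it is smallest at a zero-one vector. If that vector has $a$ zeros, the value is $H_{a+1}+H_{d-a+1}-2\ge H_d-\frac12$.

For any other $i$, the variable $G(Y-x_i)$ equals $x_iW_1-(1-x_i)W_d$ plus terms independent of $W_1,W_d$. This difference has density $e^{-v/x_i}$ for $v>0$ and $e^{v/(1-x_i)}$ for $v<0$. It therefore lies in any interval of length $L$ with probability at most $1-e^{-L}$. Hence, for $y>1$,
$$\mathbf P(\operatorname{osc}(A^{-1}x)>y)=\mathbf P(Y\notin[1-y,y])\ge\mathbf Ee^{-(2y-1)G}=(2y)^{-2}.$$
Integrating against $dy/y$ shows that each such index contributes at least $\frac18$.

(ii) We use the middle inequality in (1). Let $\xi$ be a unit row with $a$ positive and $b=d-a$ negative entries, and let $I$ index the negative ones. If $\xi_i>0$, then
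$$\|\xi A^{-1}\|=\frac{\xi_i}{p_i}+\sum_{j\notin I,\,j\ne i}(\xi_j-s_j\xi_i)_+\ \ge\ \max\Big(\frac{\xi_i}{p_i},\,1+\xi_i\sum_Is_j\Big),\tag{5}$$
with equality when $a\le2$. So the positive entries contribute at least $\Phi=\sum_{\xi_i>0}\varphi_b(\xi_i)$ to $d\,\mathbf E\log\|\xi A^{-1}\|$. The negative entries are treated symmetrically. Note that $\sum_r t^2(1-t)^{r-1}=t$, so that $\Phi\ge\inf_r ru_r$.

*Case 1.* $a,b\ge2$. Then $ru_r\ge r(H_{\max(d,r+2)}-H_r)$. The right side is concave for $r\le d-2$ and increasing afterwards. So each sign contributes at least
$$\min\Big\{H_d-1,\ (d-2)\Big(\frac1d+\frac1{d-1}\Big)\Big\}.$$

*Case 2.* One sign occurs once, say $b=1$. That entry contributes $H_d-1$. It remains to show that $\Phi\ge H_d-1-\sigma_d$.

Put $c=1-1/d$ and $v_r=u_r-c/r$. Then $v_r\ge0$ for $r\ge d-1$, and
$$v_r-v_{r+1}=\frac{r-c}{r(r+1)}>0\qquad(r\le d-2).$$
Thus every $v_r$ is nonnegative.

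Draw indices independently, taking the $d-1$ positive entries as probabilities. Let $N_i+1$ be the time of the second occurrence of $i$. Then $\mathbf P(N_i=r)=r\xi_i^2(1-\xi_i)^{r-1}$. With $N^*=\min_iN_i\le d-1$, we obtain
$$\Phi=c+\sum_i\mathbf Ev_{N_i}\ge c+\mathbf Ev_{N^*}=H_d-1-\sum_{r=1}^{d-2}\mathbf P(N^*>r)(v_r-v_{r+1}).$$
The event $N^*>r$ says that the first $r+1$ draws are distinct. By Maclaurin's inequality its probability is at most $\pi_r$, and the proof is complete.

We may now compare the two rates.

**THEOREM 4.** *If $n\le2$, then $\beta<2\alpha$. If $n\ge3$, then $\beta>2\alpha$.*

*Proof.* For $n=1$, the matrix $A$ acts as the scalar $p_i$, so $\alpha=\beta=\frac12$.

Let $n=2$. On a two-dimensional space, $\|M^{-1}\|$ is comparable to $\|M\|/|\det M|$. Hence $\alpha+\beta=\frac56$, and we must show that $\beta<\frac59$.

Up to sign and order, a unit row is $\xi=(t,w,-1)$ with $t,w\ge0$ and $t+w=1$. By Theorem 1(ii),
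$$\varphi_1(t)=t-t^2\Big(\frac16+\frac w3+\frac{w^2}4+\cdots\Big),$$
so that $\varphi_1(t)+\varphi_1(w)\le\frac56-\frac12t^2w^2$. Since (5) is an equality here,
$$\mathbf E\log\|\xi A^{-1}\|\le\frac59-\frac{t^2w^2}6.$$
This extends by continuity to $tw=0$.

As in [6], we now pass to two steps. If $\xi$ has a zero entry, then with probability $\frac23$ the row $\xi A^{-1}$ has none. Thus the expectation in (2) is less than $\frac{10}9$ for every $\xi$. By compactness, $\beta<\frac59$.

For $d\ge9$, Theorems 2 and 3(i) give
$$d(\beta-2\alpha)\ge\frac{d-2}8+\frac52-H_d-\frac2d-\frac2{d-1}.$$
The right side exceeds $0.07$ at $d=9$ and increases thereafter.

For $4\le d\le8$, Theorems 2 and 3(ii) give Table I. Its entries are rational numbers rounded in the safe direction. In each column $d\beta>2d\alpha$, and the proof is complete.

*Table I. Bounds on the exponents*

| $d$ | 4 | 5 | 6 | 7 | 8 |
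|---|---|---|---|---|---|
| $\sigma_d\le$ | 0.12963 | 0.16719 | 0.20075 | 0.23163 | 0.26039 |
| $d\beta\ge$ | 2.037 | 2.399 | 2.699 | 2.954 | 3.175 |
| $2d\alpha\le$ | 2.024 | 2.380 | 2.634 | 2.805 | 2.972 |

## 3. The Subdivision Process

### 3.1. PROCESS STATEMENT

Draw independent uniform points in $S^0$. Use each in turn as the basis of a radial subdivision of the simplex that contains it. Let $z$ be a further independent uniform point, and let $S^0\supset S^1\supset\cdots$ be the successive simplices containing $z$. Write $D_k$ for the diameter of $S^k$ and $g_k$ for the gradient of $f_{S^k}$.

Given the past, $z$ is uniform in $S^k$. The next point to fall in $S^k$ has uniformly distributed barycentric coordinates $p$. The subsimplex in which it replaces vertex $i$ contains $z$ with probability $p_i$. Consequently, if the rows of $V_k$ are the vertices of $S^k$, then
$$V_k=A_kV_{k-1}=M_kV_0,$$
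where the $A_k$ are as in Section 2.

### 3.2. CONVERGENCE

We use Oseledets' theorem [14] in the following form. Let $Q_1,Q_2,\dots$ be independent, identically distributed invertible matrices with $\log\|Q_1^{\pm1}\|$ integrable. Then, almost surely, every vector $v$ outside a proper random subspace satisfies
$$\lim\tfrac1k\log\|Q_k\cdots Q_1v\|=\lim\tfrac1k\log\|Q_k\cdots Q_1\|.$$

The next result turns $\beta>2\alpha$ into growth of the gradients. Its uniformity in $t$ is needed in Section 4.

**THEOREM 5.** *Let $n\ge3$, let $f$ be strongly concave, and let $0<\gamma<\beta-2\alpha$ and $\varepsilon>0$. Condition on the first step having index $i$ and $p_i=t$. There is a $c>0$, independent of $t$, such that*
$$\mathbf P\big(|g_k|\ge ce^{\gamma k}/t\ \text{ for all }k\ge2\big)\ge1-\varepsilon.$$
*Moreover, $|g_1|\to\infty$ in probability as $t\to0$.*

*Proof.* In the first step write $p=te_i+(1-t)\bar p$, where $\bar p$ is uniform on the facet opposite $e_i$. Put
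$$\xi^1=e_i-\bar p,\qquad u=\xi^1V_0,\qquad\xi^k=\xi^1A_2^{-1}\cdots A_k^{-1}.$$
These do not depend on $t$, and $\xi^kV_k=\xi^1V_1=tu$.

Let $y$ range over an orthonormal basis of $u^\perp$. The columns $V_1y$ do not depend on $t$ either. Modulo constants, they span the hyperplane $\{x\mid\xi^1x=0\}$. Put
$$\hat D_k=\max_y\operatorname{osc}(A_k\cdots A_2V_1y)\le D_k.$$

The direction of $\xi^1$ has a density and is independent of $A_2,A_3,\dots$. So, almost surely, neither $\xi^1$ nor this hyperplane lies in the corresponding exceptional subspace of Oseledets' theorem. Hence
$$\hat D_k=e^{-\alpha k+o(k)},\qquad\|\xi^k\|=e^{\beta k+o(k)}.\tag{6}$$

We next show that every entry of $\xi^k$ grows at this rate. A step with index $h$ replaces $\xi_h$ by $\xi_h/p_h$ and every other $\xi_j$ by $\xi_j-s_j\xi_h$. From the density of $s_j$,
$$\mathbf P\big(|\xi_j-s_j\xi_h|\le\theta\max(|\xi_j|,|\xi_h|)\big)\le4\theta\qquad(0<\theta\le\tfrac12).$$
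So all entries are almost surely nonzero. By the Borel–Cantelli lemma, every sufficiently late step $l$ satisfies
$$|\xi_j^l|\ge l^{-2}\max(|\xi_j^{l-1}|,|\xi_h^{l-1}|)\quad\text{for all }j.$$
Each step selects an entry of largest modulus with conditional probability at least $1/d$. By the same lemma, for all large $k$ one of the last $\lceil\sqrt k\,\rceil$ steps does so. From that step to step $k$, at most a factor $k^{2\lceil\sqrt k\rceil}=e^{o(k)}$ is lost. Therefore
$$\min_j|\xi_j^k|=e^{\beta k+o(k)}.\tag{7}$$

Now let step $k+1$ have data $(h,p)$, and put $\delta(p)=(f-f_{S^k})(pV_k)$. If $\lambda_h$ is the $h$th barycentric coordinate of $S^k$, then
$$f_{S^{k+1}}=f_{S^k}+\frac{\delta(p)}{p_h}\lambda_h.\tag{8}$$
For $k\ge1$, differentiation along $tu$ gives
$$t\,g_{k+1}\cdot u=\frac{\xi_h^k}{p_h}\big(\delta(p)-\kappa p_h\big),$$
where $\kappa$ depends only on $h$ and the past.

Let vertices $j$ and $l$ span a longest edge of $S^k$. On each line $p+s(e_j-e_l)$, the function $\delta-\kappa p_h$ remains concave after $\mu D_k^2s^2$ is added. Its modulus is therefore at most $\theta D_k^2$ only on a set of $s$ of length at most $2\sqrt{2\theta/\mu}$. The density of $p$ is bounded. Hence, outside an event of conditional probability at most $C\sqrt\theta$, where $C$ depends only on $d$ and $\mu$,
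$$t\,|u|\,|g_{k+1}|\ge\theta\,\hat D_k^2\min_j|\xi^k_j|.$$

Apply this with $\theta k^{-4}$ in place of $\theta$, and choose $\theta$ so that the failure probabilities sum to at most $\varepsilon/2$. By (6) and (7), the variable
$$\inf_{k\ge1}\ |u|^{-1}k^{-4}e^{-\gamma(k+1)}\hat D_k^2\min_j|\xi_j^k|$$
is almost surely positive, and its law does not depend on $t$. This proves the first assertion.

For the second, (8) with $k=0$ gives $g_1\cdot u=g_0\cdot u+\delta(p)/t$. Since $\delta(p)\ge(1-t)\delta(\bar p)>0$, the proof is complete.

Our main result follows.

**THEOREM 6.** *The following statements hold almost surely.*

(i) *For every $n$, $D_k=e^{-\alpha k+o(k)}$. If $z\in X$, the minimum of $f_{S^k}$ over $S^k\cap X$ tends to $f(z)$.*

(ii) *If $n\le2$, then $g_k\to\nabla f(z)$ exponentially fast, and*
$$q(S^k)\to f(z)+\min_{x\in X}\nabla f(z)\cdot(x-z)\ \ge\ m.$$

(iii) *If $n\ge3$ and $f$ is strongly concave, then $|g_k|=e^{(\beta-2\alpha)k+o(k)}\to\infty$. If also $z\in\operatorname{int}X$, then*
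$$q(S^k)=-e^{(\beta-2\alpha)k+o(k)}.$$

*Proof.* (i) The diameter $D_k$ is comparable to $\|M_k\|$. Since $\alpha>0$ and $f$ is continuous, the claim follows.

(ii) By Alexandrov's theorem [7], a concave function has a second-order expansion at almost every point. Let $L$ be the tangent function of $f$ at $z$. The affine function $f_{S^k}-L$ is then $O(D_k^2)$ at the vertices of $S^k$. Its values at the vertices of $S^0$ are obtained from these by applying $M_k^{-1}$. Thus, for every $n$,
$$|g_k-\nabla f(z)|=O\big(\|M_k^{-1}\|D_k^2\big)\le e^{(\beta-2\alpha)k+o(k)}.\tag{9}$$
For $n\le2$ the exponent is negative by Theorem 4. So $f_{S^k}\to L$ uniformly on $S^0$, and $L\ge f$.

(iii) Theorem 5 and (9) give the rate of $|g_k|$. If $X$ contains the ball of radius $r$ about $z$, then
$$f_{S^k}(z)-D_0|g_k|\le q(S^k)\le f_{S^k}(z)-r|g_k|.$$
Since $f_{S^k}(z)\to f(z)$, the proof is complete.

For $f(x)=-|x|^2$, the point $-g_k/2$ is the circumcenter of $S^k$. Hence the circumradius of $S^k$ tends to zero in the plane and to infinity in every higher dimension.

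## 4. Computational Consequences

The algorithm of [4] subdivides only at extreme points. It also lets a simplex inherit the bound of its parent, so a single good bound along a branch suffices for fathoming. We now show that the threshold survives both features.

Let $n\ge2$, let $\Delta$ be an $(n-1)$-simplex in the hyperplane $x_n=1$, and let $S^0=\operatorname{conv}(\{0\}\cup\Delta)$. Let $\rho$ be continuous and strongly concave on $\Delta$, and equal to $1$ at its vertices. Put $x(y)=y/\rho(y)$.

The set $\{y/\tau\mid y\in\Delta,\ 1\le\tau\le\rho(y)\}$ is a projective image of the region under the graph of $\rho$. It is therefore convex, and each $x(y)$ is an extreme point of it. Draw $y^1,y^2,\dots$ independently and uniformly from $\Delta$, and let
$$X_N=\operatorname{conv}\big(\Delta\cup\{x(y^1),\dots,x(y^N)\}\big).$$

With $X=X_N$, process $x(y^1),\dots,x(y^N)$ in order by the fathoming test of [4, step $k$.7(iii)]. Let $S$ be the current simplex containing $x(y^l)$, and let $w(S)$ be the largest value of $q$ over $S$ and its ancestors. If $w(S)\le\mathrm{UB}_l$, subdivide $S$ at $x(y^l)$. Otherwise discard the point.

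Here $\mathrm{UB}_l$ is any nonincreasing sequence of values of $f$ on $X_N$ with $\mathrm{UB}_l\le f(x(y^j))$ for $j\le l$. Let $R_N$ be the number of subdivisions. Each one costs $n+1$ linear programs.

**THEOREM 7.** *Let $f$ be strongly concave. Assume that $f(x(y))$ attains its minimum $m^*$ over $\Delta$ at a single point $y^*$, which is not a vertex of $\Delta$.*

(i) *If $n\le3$, then $\mathbf ER_N/N\to0$.*

(ii) *If $n\ge4$, then $\liminf\mathbf ER_N/N>0$.*

(iii) *If $q(S)$ is replaced by the minimum of $f_S$ over $S\cap X_N$, then $\mathbf ER_N/N\to0$ for every $n$.*

*Proof.* We may assume that $f(0)=0$. Put $F(y)=\rho(y)f(x(y))$.

We first show that $F$ is strongly concave. The function $P(y,\tau)=\tau f(y/\tau)$ is concave. Since $f+\mu|\cdot|^2$ is concave and vanishes at $0$, the function $P+\mu|y|^2/\tau$ is nondecreasing in $\tau$. Put $c=\mu/(\max\rho)^2$. As $|y|\ge1$, the concave function $P-c\tau$ is nondecreasing for $1\le\tau\le\max\rho$. So $F-c\rho$ is concave, and the claim follows.

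For an $(n-1)$-simplex $T\subseteq\Delta$, let $F_T$ and $\rho_T$ be the affine interpolants of $F$ and $\rho$. The simplex spanned by $0$ and the images of the vertices of $T$ is
$$S(T)=\{0\}\cup\{y/\tau\mid y\in T,\ \tau\ge\rho_T(y)\}.$$
Its interpolant satisfies $f_{S(T)}(y/\tau)=F_T(y)/\tau$. Therefore
$$q(S(T))=\min\big\{F_T(y)/\rho(y)\ \big|\ y\text{ is a vertex of }\Delta\text{ or one of }y^1,\dots,y^N\big\}.\tag{10}$$

If $y$ is interior to $T$, then $x(y)$ is interior to $S(T)$. Subdividing there produces the simplices $S(T')$, where $T'$ runs over the radial subdivision of $T$ at $y$. It also produces one further simplex, which almost surely receives no later point. A fathomed simplex stays fathomed. So the procedure is a pruned copy of the process of Section 3 in dimension $n-1$, applied to $F$.

The point $y^l$ is independent of its predecessors, so it may play the role of $z$. Let $T^0\supset T^1\supset\cdots$ be the simplices containing $z$ in the unpruned process. Let $k(l)$ be the depth reached after $l-1$ points. Almost surely, $k(l)\to\infty$ and $\min_{j<l}f(x(y^j))\to m^*$.

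(i) By Theorem 6(ii), $F_{T^k}$ tends uniformly to the tangent function $L$ of $F$ at $z$. We have $L>F$ away from $z$, and $z\ne y^*$ almost surely. So $\min_\Delta L/\rho>m^*$. By (10), the probability that the $l$th point causes a subdivision is at most
$$\mathbf P\Big(\min_\Delta F_{T^{k(l)}}/\rho\le\min_{j<l}f(x(y^j))\Big).$$
This does not depend on $N$ and tends to zero. Averaging over $l$ proves (i).

(ii) Since $F_\Delta(y^*)<F(y^*)$, there is a closed ball $U\subset\Delta$ on which $F_\Delta/\rho<m^*$. Let $\mathcal E$ be the event that
$$F_{T^1}/\rho<m^*\text{ on }U\qquad\text{and}\qquad\min_\Delta F_{T^k}<m^*\text{ for all }k\ge2.$$
We claim that $\mathbf P(\mathcal E)>0$.

By (8), the first condition holds whenever the first step has $p_i$ close enough to $1$. Fix such a $T^1$, and let $2r$ be the distance from its new vertex $y^1$ to the boundary of $\Delta$. Condition on the next step replacing a vertex $h$ other than $y^1$, with $p_h=t$.

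With probability $2^{1-n}$, the point $z$ has barycentric weight at least $\frac12$ on $y^1$ in $T^2$. In that case $\Delta$ contains the ball of radius $r$ about $z$.

Now apply Theorem 5 to the process started at $T^1$. For all small $t$, with probability at least $1-2^{-n}$,
$$|\nabla F_{T^k}|>(\max F-m^*)/r\quad\text{for all }k\ge2.$$
These two events occur together with probability at least $2^{-n}$. Since $F_{T^k}(z)\le F(z)$, they imply the second condition in $\mathcal E$. This proves the claim.

The minimum of $F_{T^k}$ over $\Delta$ is attained at a vertex, where $\rho=1$. Suppose that the conditions in $\mathcal E$ hold up to depth $k(l)$, and that some $y^j$ with $j\le N$ lies in $U$. By (10), every bound on the branch is then less than $m^*$, so the $l$th point causes a subdivision. Hence
$$\mathbf ER_N/N\ge\mathbf P(\mathcal E)-(1-\operatorname{vol}U/\operatorname{vol}\Delta)^N,$$
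which proves (ii).

(iii) The classical bound for $S(T^k)$ is at least
$$\min\{F_{T^k}(y)/\tau\mid y\in T^k,\ \rho_{T^k}(y)\le\tau\le\rho(y)\}.$$
By Theorem 6(i) and continuity, this tends almost surely to $f(x(z))>m^*$. The argument for (i) now applies, and the proof is complete.

The random order in Theorem 7 is an assumption of the model. The algorithm of [4] gives priority to solutions of its linear programs, and otherwise chooses among the neighbors found so far. We have not analyzed the order that this produces, and our results do not affect the correctness or finiteness of that algorithm. Within the model, omitting $\lambda\ge0$ raises the expected number of linear programs from $o(N)$ to order $N$ exactly when $n\ge4$.
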